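# A Short Proof of the Error Equation for the Trapezoidal Variant of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the error equation $e_{n+1}=(C_2^2+\frac12C_3)e_n^3+O(e_n^4)$ of Weerakoon and Fernando, for iterates near a simple root of a real function. One identity splits the error into the error of a trapezoid ending at the root and a term due to the Newton step. Each part supplies one summand of the constant, and no series has to be inverted or multiplied by another. If only three derivatives are assumed, as in the original statement, the remainder is $o(e_n^3)$ and need not be $O(e_n^4)$. We obtain $O(e_n^4)$ under the condition tacitly used in the original proof, which holds, for instance, if a fourth derivative exists at the root. This condition is also necessary for that bound to hold uniformly near the root.

**Keywords**—Newton's method, Trapezoidal rule, Error equation, Order of convergence.

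## 1. INTRODUCTION

The error of a Newton step, multiplied by the slope, is the error of a rectangle rule on the interval between the iterate and the root. This is why the quadratic convergence of Newton's method has such a brief proof [1]. Using a trapezoid in place of the rectangle leads to the third-order method of Weerakoon and Fernando [2], which goes back to Traub [3]. Its error equation is found in [2, Theorem 4.1] by a much longer calculation, in which two quotients of Taylor series are expanded in turn.

Frontini and Sormani [4] treat more general quadrature rules and systems of equations. Eshaghi Gordji *et al.* [5] shorten the calculation, for a related scheme, by clearing the denominator and expanding about the current iterate. Graça and Lima [6, Proposition 3.1] also clear the denominator, and differentiate twice to obtain the order, but not the constant. Saeed *et al.* [7] report order three and radii of convergence in Banach spaces without Taylor series.

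In this note, we carry the brief proof for Newton's method over to the variant. Clearing the denominator and considering the trapezoid that ends at the root are both found in [5,6], the closest earlier works we know. There that trapezoid serves to derive the scheme, whereas here we separate out its error in the proof itself. The same kind of separation is standard for predictor–corrector methods for differential equations [8]. Once it is made, only leading terms are needed.

The statement in [2] requires one correction: three derivatives do not imply the remainder $O(e_n^4)$ (Example 4.3). We prove convergence, order at least three and the value of the constant under the printed hypotheses. We prove the remainder $O(e_n^4)$ under condition (H) below, which covers every function for which that bound holds uniformly near the root (Proposition 4.2).

## 2. PRELIMINARY RESULTS

Throughout, $f$ is a real function, three times differentiable on an open interval $D$, with a simple root $\alpha\in D$. We write

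$$e_n=x_n-\alpha,\qquad C_j=\frac{f^{(j)}(\alpha)}{j!\,f'(\alpha)}.$$

The symbols $O$ and $o$ in an error equation refer to a single step as $e_n\to0$. Thus the bounds depend on $f$, but not on $n$ or $x_0$.

**NORMALISATION.** Replacing $f(x)$ by $f(\alpha+x)/f'(\alpha)$ changes neither the $C_j$ nor the errors of the schemes below. We therefore take $\alpha=0$ and $f'(0)=1$, so that each iterate equals its error.

**DEFINITION 2.1.** The Taylor remainder $r$ of the normalised function is given by

$$f(x)=x+C_2x^2+C_3x^3+r(x),\qquad f'(x)=1+2C_2x+3C_3x^2+r'(x). \tag{2.1}$$

We say that $f$ satisfies condition (H) if

$$r'(x)=O(x^3). \tag{H}$$

Since $r$ and its first three derivatives vanish at $0$, we have $r''(x)=o(x)$. The mean value theorem then gives

$$r'(x)=o(x^2),\qquad r(x)=o(x^3), \tag{2.2}$$

and under (H) it gives $r(x)=O(x^4)$.

The same theorem shows that (H) holds whenever $r'''(x)=O(x)$. This is so if $f'''$ is Lipschitz near the root, or if $f^{(4)}$ exists at the root. Condition (H) is exactly what is taken for granted in equation (4.3) of [2].

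## 3. NUMERICAL SCHEMES

### 3.1. Newton's Method

From the current iterate $x=x_n$, Newton's method produces the point

$$y=x-\frac{f(x)}{f'(x)}. \tag{3.1}$$

Hence $f'(x)\,y=xf'(x)-f(x)$. As $f(x)$ is the signed area under $f'$ between $0$ and $x$, the right-hand side is the error made in replacing that area by a rectangle.

### 3.2. The Trapezoidal Variant

With $y$ as in (3.1), the next iterate $z=x_{n+1}$ of the variant is

$$z=x-\frac{2f(x)}{f'(x)+f'(y)}. \tag{3.2}$$

Clear the denominator, and add and subtract $xf'(0)=x$. This gives

$$[f'(x)+f'(y)]\,z=\underbrace{x[f'(x)+1]-2f(x)}_{T}\;+\;\underbrace{x[f'(y)-1]}_{N}. \tag{3.3}$$

Here $T$ is twice the error made in replacing the same area by a trapezoid, and it does not involve $y$. The term $N$ is the cost of taking the second slope at the Newton point instead of at the root.

## 4. ANALYSIS OF CONVERGENCE

**THEOREM 4.1.** *Let $f$ be a three times differentiable real function on an open interval $D$, with a simple root $\alpha\in D$. For every $x_0$ close enough to $\alpha$, the iterates of (3.2) are well defined, converge to $\alpha$, and satisfy*

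$$e_{n+1}=\left(C_2^2+\tfrac12C_3\right)e_n^3+o(e_n^3). \tag{4.1}$$

*If (H) holds, in particular if $f^{(4)}(\alpha)$ exists or $f'''$ is Lipschitz near $\alpha$, then*

$$e_{n+1}=\left(C_2^2+\tfrac12C_3\right)e_n^3+O(e_n^4). \tag{4.2}$$

**PROOF.** Let $x$ be small. By (2.1), $f'(x)=1+O(x)$ and $xf'(x)-f(x)=C_2x^2+O(x^3)$. So $y$ is defined, equals $C_2x^2+O(x^3)$, and lies in $D$. By (2.1) again,

$$T=C_3x^3+xr'(x)-2r(x),\qquad N=x\,[2C_2y+O(y^2)]=2C_2^2x^3+O(x^4).$$

Both terms are $O(x^3)$, and $f'(x)+f'(y)=2+O(x)$. So $z$ is defined, and (3.3) gives

$$z=\left(C_2^2+\tfrac12C_3\right)x^3+\left[\tfrac12xr'(x)-r(x)\right]+O(x^4). \tag{4.3}$$

The square bracket is $o(x^3)$ by (2.2), and it is $O(x^4)$ under (H). This proves (4.1) and (4.2). In particular, $|z|\le|x|/2$ on some interval $[-\delta,\delta]\subset D$, so iterates starting there remain there and tend to $0$. ∎

The next two results are not needed for the proof. They show that nothing is lost by assuming (H), and that it cannot be omitted.

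**PROPOSITION 4.2.** *Let $f$ be three times differentiable on $D$, with a simple root $\alpha\in D$. If (4.2) holds uniformly for starting points near $\alpha$, then (H) holds.*

**PROOF.** Comparing (4.2) with (4.3), we get $xr'(x)-2r(x)=O(x^4)$. Put $g(x)=r(x)/x^2$ and $g(0)=0$. Then $g$ is continuous by (2.2), and for $x\ne0$,

$$g'(x)=\frac{xr'(x)-2r(x)}{x^3}=O(x).$$

The mean value theorem gives $g(x)=O(x^2)$, that is, $r(x)=O(x^4)$. Hence $xr'(x)=O(x^4)$, which is (H). ∎

**EXAMPLE 4.3.** The function $f(x)=x+|x|^{7/2}$ has three continuous derivatives and a simple root at $0$. Here $C_2=C_3=0$ and $r(x)=|x|^{7/2}$, so (4.3) reads

$$e_{n+1}=\tfrac34|e_n|^{7/2}+O(e_n^4).$$

For every small $x_0\neq0$, the errors are therefore nonzero and tend to $0$, while $e_{n+1}/e_n^4\to\infty$. Thus (4.2) fails under the hypotheses printed in [2], even if the implied constant is allowed to depend on $x_0$.

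## 5. CONCLUSIONS

The error equation follows from the identity (3.3) and the Taylor formula (2.1). The identity also explains the constant: $\frac12C_3$ comes from the trapezoid, and $C_2^2$ from the Newton point. Table 1 compares the work involved with that of earlier arguments.

**Table 1.**

| Argument | Main calculation | Outcome |
|---|---|---|
| [2] | Two series inversions, two series products and one substitution | Equation (4.2), with (H) tacitly assumed |
| [5] | A two-term series substituted into a quadratic expansion, then cancellation among several expansions | Cubic term of a related scheme, with coefficients evaluated at $x_n$ |
| [6] | Two implicit differentiations of the iteration map | Order at least three for sufficiently regular $f$, without the constant |
| This note | One leading term substituted into a linear expansion, and $T$ read off from (2.1) | Convergence and (4.1) with three derivatives; (4.2) under (H) |

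The saving comes from comparing the Newton point with the root, from which it differs by only $O(e_n^2)$, and from postponing the last division until the numerator is already $O(e_n^3)$. Neither denominator is then needed beyond its constant term.
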